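\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf Singular Perturbation Approximations of Square Passive Linear Quantum Systems with Near-Optimal Frequency-Weighted Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which modes of a square passive linear quantum system should be removed by singular perturbation when no small parameter is given. In canonical coordinates, removing the right singular vectors of the system matrix with singular values at least $\mu$ gives a physically realizable model whose error at every frequency $\omega$ is at most $4|\omega|/\mu$. The constant $4$ is sharp for this rule. For asymptotically stable systems, with the error weighted by $1/|\omega|$, the rule comes within a factor of four of the best linear model of any prescribed order, and the best physically realizable models come within a sharp factor of two.
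\end{abstract}

\section{Introduction}\label{sec:intro}

Networks of optical cavities, beam-splitters and phase shifters are described by linear quantum stochastic differential equations (QSDEs) in the annihilation operators; e.g., see \cite{JNP,MaP}. A reduced model of such a passive network can be built, for instance as a coherent controller, only if it is physically realizable. The usual way to obtain such a model is adiabatic elimination, or singular perturbation \cite{BVS,GNW,PET,VP}. For square passive systems, Petersen \cite{PET} gives a direct proof that the slow subsystem is physically realizable whenever the perturbation comes from a scaling of the Hamiltonian and coupling operators.

In that work, the division into slow and fast modes is part of the data. However, the scaling in \cite{PET} can be applied to any orthogonal splitting of the modes. Thus a single system has a continuum of physically realizable singular perturbation approximations. This paper asks which of them should be used, and how it compares with the best reduced model that any method could produce.

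The main result is that the splitting can be read off from the singular value decomposition of the system matrix $F$, written in coordinates where the commutation matrix is the identity. Let $\mu_1\le\dots\le\mu_n$ be the singular values of $F$ and suppose that $\mu_{k+1}>0$. Keeping the right singular vectors with singular values below $\mu_{k+1}$ gives a model with at most $k$ modes whose error at every frequency $\omega$ is at most $4|\omega|/\mu_{k+1}$. No separation of time scales is assumed, and the constant does not depend on the number of modes or fields. An example shows that the constant cannot be lowered for this rule.

We then compare this model with all others, assuming that $F$ is Hurwitz and weighting the error by $1/|\omega|$. A standard Hankel operator argument shows that every linear model of order $k$, quantum or not, has weighted error at least $1/\mu_{k+1}$. We prove that physically realizable models achieve $c/\mu_{k+1}$ for every $c>2$. These models are singular perturbation approximations of the system followed by a scalar all-pass filter. Hence physical realizability costs at most a factor of two in this norm, and we show that this factor is sharp.

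The closest earlier work on this reduction problem is the low frequency approximation of \cite{PETc}, which truncates a cascade realization and has a frequency dependent error bound. It retains a subset of the original poles, which can be far from optimal; see Section \ref{sec:example}. Quasi-balanced truncation \cite{NUR} does not rank the modes of a stable square passive system, since both Gramians are the identity. The interpolation method of \cite{TN} has an error bound which depends on the chosen interpolation data, and \cite{WXZP,BZ} optimize an $H^2$ error. Classical methods \cite{GLO,LA} can be applied to our weighted problem, but their bounds involve the whole sum $\sum_{j>k}1/\mu_j$ and their models need not be physically realizable. A factor of two between unitary and unrestricted rational approximation was proved in \cite{JAW} for a different problem, the unweighted approximation of the scalar exponential on an interval.

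Section \ref{sec:systems} introduces the class of systems and the error measure. Section \ref{sec:main} states the results, Section \ref{sec:example} applies them to two cavity networks, and Section \ref{sec:conc} concludes. The proofs are collected in the appendix.

\section{Square Passive Linear Quantum Systems}\label{sec:systems}

The systems of interest have $n$ modes, $m$ input fields and $m$ output fields:
\begin{equation}\label{sys}
\begin{split}
da(t)&=Fa(t)dt+Gdu(t);\\
dy(t)&=Ha(t)dt+Kdu(t).
\end{split}
\end{equation}
The transfer function matrix is $\Phi(s)=H(sI-F)^{-1}G+K$. We write $^\dagger$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

By \cite[Theorem 1]{PET}, the system is \emph{physically realizable} if and only if there is a commutation matrix $\Theta>0$ with $F\Theta+\Theta F^\dagger+GG^\dagger=0$, $G=-\Theta H^\dagger K$ and $K^\dagger K=I$. Replacing $a$ by $\Theta^{-1/2}a$ gives \emph{canonical coordinates}, in which
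\begin{equation}\label{pr}
F+F^\dagger=-H^\dagger H=-GG^\dagger,\qquad G=-H^\dagger K,\qquad K^\dagger K=I.
\end{equation}
These conditions are equivalent to the balance equation
\begin{equation}\label{balance}
2\re x^\dagger(Fx+Gu)=\|u\|^2-\|Hx+Ku\|^2\quad\text{for all }x\in\mathbb C^n,\ u\in\mathbb C^m.
\end{equation}
They imply that $\Phi(i\omega)$ is unitary for all real $\omega$, any singularities on the axis being removable. Conversely, a minimal realization of a stable proper rational matrix which is unitary on the axis is physically realizable; see \cite{MaP} and \cite[Theorem 2]{PET}.

\begin{definition}
Given a subspace $\cS\subset\mathbb C^n$, partition the matrices in (\ref{pr}) using orthonormal bases of $\cS$ and $\cS^\perp$. The subspace is \emph{admissible} if $F_{22}$ is non-singular or $\cS=\mathbb C^n$. The \emph{singular perturbation approximation with slow subspace $\cS$} is then the system with matrices
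\begin{equation}\label{slow}
\begin{aligned}
F_0&=F_{11}-F_{12}F_{22}^{-1}F_{21}; & G_0&=G_1-F_{12}F_{22}^{-1}G_2;\\
H_0&=H_1-H_2F_{22}^{-1}F_{21}; & K_0&=K-H_2F_{22}^{-1}G_2.
\end{aligned}
\end{equation}
Its transfer function matrix is denoted by $\Phi_\cS$.
\end{definition}

Let $P$ be the orthogonal projection onto $\cS$ and let $\Pi=I-P$. The given system is the member $\epsilon=1$ of a family in the special class of \cite[Section III-B]{PET}. The transfer function matrices of this family and of its slow subsystem are
\begin{equation}\label{family}
\Phi_\epsilon(s)=H\big(s(P+\epsilon\Pi)-F\big)^{-1}G+K,\qquad
\Phi_\cS(s)=H(sP-F)^{-1}G+K.
\end{equation}

\begin{theorem}[See \cite{PET}]\label{T1}
If (\ref{pr}) holds and $\cS$ is admissible, then the matrices (\ref{slow}) also satisfy (\ref{pr}).
\end{theorem}

This can also be seen by restricting (\ref{balance}) to the pairs $(x,u)$ with $\Pi(Fx+Gu)=0$.

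The unweighted $H^\infty$ norm cannot distinguish between physically realizable reduced models. Indeed, if $F$ is Hurwitz and $\Psi$ is such a model with fewer than $n$ modes, then $\det(\Psi(i\omega)^\dagger\Phi(i\omega))$ has non-zero winding number. So $\Psi^\dagger\Phi$ has the eigenvalue $-1$ at some finite or infinite frequency, and the error is exactly $2$. Since singular perturbation is a low frequency approximation, we use the following measure.

\begin{definition}
The \emph{weighted error} of a proper rational $m\times m$ matrix $Z$ is
\[
\cE(Z)=\sup_{\omega\in\mathbb R\setminus\{0\}}\frac{\|\Phi(i\omega)-Z(i\omega)\|}{|\omega|}.
\]
\end{definition}

For a stable model, $\cE(Z)$ is the $L^2$ gain from the time derivative of the mean input amplitude to the error in the mean output amplitude.

\section{Accuracy of Singular Perturbation Approximations}\label{sec:main}

\subsection{A Choice of the Slow Subspace}

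For $\mu>0$, let $\cS_\mu$ be the span of the eigenvectors of $F^\dagger F$ with eigenvalues strictly less than $\mu^2$. Our main result needs neither stability nor minimality.

\begin{theorem}\label{T2}
Suppose that the system (\ref{sys}) satisfies (\ref{pr}), and let $\mu>0$. Then $\cS_\mu$ is admissible and
\begin{equation}\label{four}
\|\Phi(i\omega)-\Phi_{\cS_\mu}(i\omega)\|\le\frac{4|\omega|}{\mu}\quad\text{for all }\omega\in\mathbb R.
\end{equation}
\end{theorem}

To obtain a model with at most $k$ modes, take $\mu=\mu_{k+1}$, provided this is positive. Losses can be included as additional fields, since (\ref{four}) passes to every submatrix.

The singular values of $F$ have an input-output meaning. We have $\frac12(\Phi(s)+\Phi(-s))=\big(I-HF(s^2I-F^2)^{-1}H^\dagger\big)K$ and $F^2+H^\dagger HF=-F^\dagger F$. Therefore
\[
\det\frac{\Phi(s)+\Phi(-s)}{2}=\det K\,\frac{\det(s^2I+F^\dagger F)}{\det(s^2I-F^2)}.
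\]
If $F$ is Hurwitz, the $\mu_j$ are thus the positive frequencies at which $\Phi(i\omega)+\Phi(-i\omega)$ is singular. If also $m=1$, then $\Phi(i\omega)=e^{-i\theta(\omega)}$, where $\theta$ is continuous and increases strictly through a total of $2\pi n$. In this case
\begin{equation}\label{phase}
\theta(\mu_j)-\theta(-\mu_j)=(2j-1)\pi,\qquad j=1,\dots,n.
\end{equation}
So the rule keeps one mode for each turn of the phase across $[-\mu,\mu]$, rounded to the nearest integer. Equations of this type for Hankel singular values go back to \cite{FTZ}.

\noindent{\bf Example.}
We show that the constant in (\ref{four}) cannot be reduced, even for $n=2$ and $m=1$. For small $\eta>0$, let
\[
f_1=i-\frac{\eta^2}{2},\quad f_2=-2-i,\quad r=\frac{\eta}{1-\eta^2/4},\quad
F=\begin{bmatrix}f_1&rf_2\\-rf_1&f_2\end{bmatrix},
\]
and let $H=[\,\eta\ \ 2\,]$, $G=-H^\dagger$, $K=1$. Then (\ref{pr}) holds and $F^\dagger F=(1+r^2)\diag(|f_1|^2,5)$. For $\mu=\sqrt{5(1+r^2)}$, the subspace $\cS_\mu$ is the first coordinate axis. Put
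\[
d_\epsilon=\det\big(\diag(i\omega,i\epsilon\omega)-F\big)=(i\omega-f_1)(i\epsilon\omega-f_2)+r^2f_1f_2.
\]
The determinant formula for a rank one update and (\ref{pr}) give $\Phi(i\omega)=\bar d_1/d_1$ and $\Phi_{\cS_\mu}(i\omega)=\bar d_0/d_0$. Take $\omega=1+\eta^2$ and let $\eta\to0$. Then $d_1/\eta^2\to i$ and $d_0/\eta^2\to1+i/2$. Hence the error tends to $2/|1+i/2|=4/\sqrt5$, while $\omega/\mu\to1/\sqrt5$.

\subsection{Comparison with Arbitrary Reduced Models}

The constant can be brought arbitrarily close to $2$ by passing every output through the same all-pass filter before the elimination. The modes of the filter take part in the elimination, so the order of the reduced model does not increase.

\begin{theorem}\label{T3}
Suppose that (\ref{pr}) holds and $F$ is Hurwitz. Let $0\le k<n$ and $c>2$. Then there is a stable scalar rational all-pass function $b$ such that the cascade system with transfer function matrix $b\Phi$ has a singular perturbation approximation $\Psi$, with at most $k$ modes, which satisfies
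\[
\|\Phi(i\omega)-\Psi(i\omega)\|\le\frac{c\,|\omega|}{\mu_{k+1}}\quad\text{for all }\omega\in\mathbb R.
\]
\end{theorem}

By Theorem \ref{T1}, this model is physically realizable. Let $\cE_k^{\rm pr}$ be the infimum of $\cE$ over physically realizable systems of the form (\ref{sys}) with $m$ fields and at most $k$ modes. Let $\cE_k^{\rm lin}$ be its infimum over all proper rational matrices of McMillan degree at most $k$, stable or not.

\begin{theorem}\label{T4}
Suppose that (\ref{pr}) holds, $F$ is Hurwitz and $0\le k<n$. Then
\begin{equation}\label{chain}
\frac1{\mu_{k+1}}\le\cE_k^{\rm lin}\le\cE_k^{\rm pr}\le\frac2{\mu_{k+1}}.
\end{equation}
In particular, $\cE_k^{\rm pr}\le2\cE_k^{\rm lin}$, and $\cE(\Phi_{\cS_\mu})\le4\cE_k^{\rm lin}$ for $\mu=\mu_{k+1}$. Moreover, for every $k\ge1$ there is a sequence of such systems with $m=1$ along which both $\mu_{k+1}\cE_k^{\rm lin}\to1$ and $\mu_{k+1}\cE_k^{\rm pr}\to2$.
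\end{theorem}

\section{Illustrative Examples}\label{sec:example}

First consider a cascade of $n$ identical cavities, each with transfer function $(s-1)/(s+1)$. All poles are equal to $-1$, so no mode appears faster than another. Eliminating $n-k$ of the physical cavities, or truncating the cascade, replaces $n-k$ factors by their values at $s=0$. The weighted error is then $2(n-k)$. On the other hand, (\ref{phase}) gives $\mu_j=\tan\frac{(2j-1)\pi}{4n}$. Hence the approximation of Theorem \ref{T2} with $k$ modes has weighted error at most
\[
4\cot\frac{(2k+1)\pi}{4n}\le\frac{16n}{(2k+1)\pi}.
\]
For $n=100$ and $k=20$, this is less than $12$, compared with $160$ for the elimination of physical cavities. By Theorem \ref{T4}, some physically realizable model of this order has error less than $6$, and every linear model of this order has error greater than $2.99$.

The rule can also help when a small parameter is present. Take the two-cavity network of \cite[Section IV]{PET} with coupling parameters $K_1=K_2=\frac14$ and $\tilde\gamma=1/\epsilon$, and add a unit detuning to the first cavity:
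\[
F=\begin{bmatrix}i-\frac12&-\frac1{2\sqrt\epsilon}\\[2pt]-\frac1{2\sqrt\epsilon}&-\frac1{2\epsilon}\end{bmatrix},\qquad
H=\begin{bmatrix}1&\frac1{\sqrt\epsilon}\end{bmatrix},\qquad G=-H^\dagger,\qquad K=1.
\]
Eliminating the second cavity gives $F_0=i$, $G_0=H_0=0$ and $K_0=-1$. This is the kind of degeneracy called pathological in \cite{PET}. Since $\Phi(i\omega)=1$ at $\omega=1/(1+\epsilon)$, the error at that frequency equals $2$, however small $\epsilon$ is. But $\mu_2=\|F\|\ge1/(2\epsilon)$. So Theorem \ref{T2} gives a model with at most one mode whose error is at most $8\epsilon|\omega|$ at every frequency.

\section{Conclusions}\label{sec:conc}

For a square passive linear quantum system, one singular value decomposition selects a physically realizable singular perturbation approximation with an explicit error bound. For a stable system, a single singular value determines the least weighted error of each order up to a factor of two, with or without the constraint of physical realizability. The constant $4$ is sharp for the rule given here. We have not determined the best constant over all slow subspaces when no filter is added; our results place it between $2$ and $4$. Systems with squeezing are not covered.

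\section*{Appendix}

We use the following consequence of (\ref{pr}) and (\ref{balance}) repeatedly. If $E$ is Hermitian, $\omega$ is real, $(i\omega E-F)x=Gu$ and $y=Hx+Ku$, then
\begin{equation}\label{adj}
\|y\|=\|u\|,\qquad H^\dagger y=-(F+F^\dagger)x-Gu=-(F^\dagger+i\omega E)x.
\end{equation}

\subsection*{Proof of Theorem \ref{T2}.}

Write $\cS=\cS_\mu$ and $R=F^\dagger F$. The subspace $\cS^\perp$ is invariant under $R$, and $R\ge\mu^2I$ on it.

\emph{Admissibility.} Suppose that $0\ne v\in\cS^\perp$ and $f=Fv\in\cS$. Then $\|Hv\|^2=-2\re v^\dagger f=0$, so $F^\dagger v=-f$. Also $\|f\|\ge\mu\|v\|>0$ and $\|Ff\|<\mu\|f\|$. This gives the contradiction
\[
\|f\|^2=-v^\dagger Ff<\mu\|v\|\|f\|\le\|f\|^2.
\]
Hence $F_{22}$ is non-singular.

\emph{Normalization.} Both transfer function matrices are unitary, so (\ref{four}) is immediate for $|\omega|\ge\mu/2$. By continuity, we may exclude $\omega=0$ and the finitely many $\omega$ at which $i\omega I-F$ or $i\omega P-F$ is singular. Taking complex conjugates of all matrices if necessary, we may assume $\omega>0$. Replacing $(F,G,H,\mu)$ by $(F/\omega,G/\sqrt\omega,H/\sqrt\omega,\mu/\omega)$, we may assume $\omega=1$. Then $t=1/\mu$ lies in $(0,\frac12)$.

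\emph{A steady state of the full system.} Fix a unit vector $u$ and put
\[
x=(iP-F)^{-1}Gu,\qquad y_0=\Phi_\cS(i)u,\qquad y=\Phi(i)u,\qquad\Delta=y_0-y.
\]
We must show that $\|\Delta\|\le4t$. Let $z=\Pi x$, and let $v\in\cS^\perp$ solve $(R-I)v=z$. Define
\[
x'=x+v-iFv,\qquad u'=u-iG^\dagger Fv.
\]
Using (\ref{pr}), we find
\[
(iI-F)x'=Gu+iz+i(I+F^2)v=Gu+i(F^\dagger+F)Fv=Gu'.
\]
Since $KG^\dagger=-H$, it follows that
\[
w:=\Phi(i)u'=Hx'+Ku'=y_0+Hv.
\]
As $\Phi(i)$ is unitary, (\ref{pr}) now gives
\begin{equation}\label{norms}
\begin{split}
\|w-y\|^2&=\|G^\dagger Fv\|^2=-2\re(Fv)^\dagger Rv,\\
\|w-y_0\|^2&=\|Hv\|^2=-2\re(Fv)^\dagger v.
\end{split}
\end{equation}
By (\ref{adj}) with $E=P$, and since $Pv=0$, we have $w^\dagger y_0=1-(Fv)^\dagger x$. Also
\[
w^\dagger y=(u')^\dagger u=1+i(Fv)^\dagger(iP-F)x=1-(Fv)^\dagger Px-i(Rv)^\dagger z.
\]
Subtracting, we obtain
\begin{equation}\label{area}
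\im w^\dagger\Delta=v^\dagger R(R-I)v-\im(Fv)^\dagger z.
\end{equation}

\emph{An inequality for the outputs.} Put
\[
\kappa=\sqrt{1-t^2},\qquad\alpha=\frac{\kappa-t}{t},\qquad\beta=\frac{1-\kappa t}{t^2},\qquad\gamma=\frac{t^2}{\kappa^2}.
\]
These numbers are positive. Moreover $\alpha\beta>1$, because $\kappa-t>\frac13$, $1-\kappa t\ge\frac12$ and $t^3<\frac18$. We claim that
\begin{equation}\label{key}
\alpha\|w-y\|^2+\beta\|w-y_0\|^2\le2\im w^\dagger\Delta.
\end{equation}
Let $g=\big(\alpha R+\beta I+i(R-I)\big)v$. By (\ref{norms}) and (\ref{area}), the left side of (\ref{key}) minus the right side equals
\begin{align*}
-2\re(Fv)^\dagger g-2v^\dagger R(R-I)v
&\le\gamma^{-1}v^\dagger Rv+\gamma\|g\|^2-2v^\dagger R(R-I)v\\
&=(Rv)^\dagger h(R^{-1})Rv.
\end{align*}
Here $R^{-1}$ is taken on $\cS^\perp$, where its eigenvalues lie in $(0,t^2]$, and
\[
h(\lambda)=\frac\lambda\gamma+\gamma\big((\alpha+\beta\lambda)^2+(1-\lambda)^2\big)-2(1-\lambda).
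\]
Since $\alpha+\beta t^2=\kappa^3/t$, we have $h(t^2)=\kappa^2+\kappa^4+t^2\kappa^2-2\kappa^2=0$. Since $\alpha<\kappa/t$, we have $h(0)<\kappa^{-2}-2<0$. The function $h$ is convex, so $h\le0$ on $[0,t^2]$. This proves (\ref{key}).

\emph{Elimination of $w$.} Write $w=y+\frac{\beta}{\alpha+\beta}\Delta+d$. Then (\ref{key}) becomes
\[
\frac{\alpha\beta}{\alpha+\beta}\|\Delta\|^2+(\alpha+\beta)\|d\|^2\le2\im y^\dagger y_0+2\im d^\dagger\Delta.
\]
The last term is at most $(\alpha+\beta)\|d\|^2+\|\Delta\|^2/(\alpha+\beta)$. Since $y$ and $y_0$ are unit vectors, $\re y^\dagger y_0=1-\frac12\|\Delta\|^2$ and $|y^\dagger y_0|\le1$. Therefore
\[
\frac{\alpha\beta-1}{\alpha+\beta}\|\Delta\|^2\le2\im y^\dagger y_0\le\|\Delta\|\sqrt{4-\|\Delta\|^2}.
\]
As $\alpha\beta>1$, we may square this to obtain
\[
\|\Delta\|\le\frac{2(\alpha+\beta)}{\sqrt{(1+\alpha^2)(1+\beta^2)}}.
\]
With $D=1+t^2-2\kappa t$, we have $\alpha+\beta=\kappa^2/t^2$, $1+\alpha^2=D/t^2$ and $1+\beta^2=D/t^4$. Hence $\|\Delta\|\le2t\kappa^2/D$. Finally, $2D-\kappa^2=(\kappa-2t)^2\ge0$, and so $\|\Delta\|\le4t$. $\Box$

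\subsection*{Proof of Theorem \ref{T3}.}

We will construct an all-pass approximation of $\Phi$ which may be unstable, and then replace it by a singular perturbation approximation. The replacement is carried out in Lemma \ref{L3}, which rests on two elementary facts.

\begin{lemma}\label{L1}
Suppose that (\ref{pr}) holds and $F$ is non-singular. For any subspace $\cS$, the rational matrix $H(sP-F)^{-1}G+K$ equals $\Phi_{\cS'}(s)$ for some admissible $\cS'\subset\cS$.
\end{lemma}

\noindent\emph{Proof.} If $\cS$ is not admissible, there is $v\in\cS^\perp$ with $0\ne f=Fv\in\cS$. As in the previous proof, $Hv=0$ and $F^\dagger v=-f$; also $G^\dagger v=0$. Multiplying $(sP-F)x=Gu$ by $v^\dagger$ gives $f^\dagger x=0$. Thus $x$ satisfies the same equation when $\cS$ is replaced by $\cS\cap f^\perp$. Both pencils are non-singular near $s=0$, so the rational matrix is unchanged. Repeat this step as long as necessary. The process ends because $\{0\}$ is admissible. $\Box$

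The second fact is a standard consequence of the canonical form for Hermitian pairs \cite{LR}. We include a short proof.

\begin{lemma}\label{L2}
Let $A$ and $B$ be Hermitian matrices all of whose convex combinations are non-singular. If $A$ has $\nu$ negative eigenvalues, then $A$ and $B$ are both negative definite on some subspace of dimension $\nu$.
\end{lemma}

\noindent\emph{Proof.} We may replace $B$ by any sufficiently close Hermitian $B'>B$. The discriminant of the characteristic polynomial of $A^{-1}B'$ is a non-zero polynomial in the real coordinates of $B'$. So we may assume that $A^{-1}B$ has simple eigenvalues $\lambda_j$, with eigenvectors $v_j$. No eigenvalue lies in $(-\infty,0]$, and the non-real ones occur in conjugate pairs.

We have $v_j^\dagger Bv_l=\lambda_lv_j^\dagger Av_l=\bar\lambda_jv_j^\dagger Av_l$. Hence the space is a direct sum of lines and planes which are orthogonal for both forms. On the line belonging to a positive eigenvalue, the two forms have the same sign. On the plane belonging to a pair $\bar\lambda,\lambda$, they are $2\re(\bar pq)$ and $2\re(\lambda\bar pq)$ in suitable coordinates $p,q$. Such a plane contributes one negative eigenvalue to $A$. As $\lambda$ is not real, it contains a vector on which both forms are negative. These vectors and the negative lines span the required subspace. $\Box$

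\begin{lemma}\label{L3}
Suppose that (\ref{pr}) holds and $F$ is Hurwitz. Let $V(s)=\hat H(sI-\hat F)^{-1}\hat G+\hat K$ be an $m\times m$ transfer function matrix such that
\begin{equation}\label{indef}
2\re\xi^\dagger\Sigma(\hat F\xi+\hat Gu)=\|u\|^2-\|\hat H\xi+\hat Ku\|^2\quad\text{for all }\xi,u,
\end{equation}
where $\Sigma$ is non-singular and Hermitian with at most $k$ positive eigenvalues. Let $\Omega>0$, let $\vartheta:[-\Omega,\Omega]\to[0,2\pi)$ be continuous, and assume:
\begin{enumerate}
\item[i)] $K-\hat K$ is non-singular, and $\hat F$ has no eigenvalue $i\omega$ with $\omega\in[-\Omega,\Omega]$;
\item[ii)] $\Phi(0)=V(0)$, and $\Phi'(0)-V'(0)$ is non-singular;
\item[iii)] for $0<|\omega|\le\Omega$, each eigenvalue of $V(i\omega)^\dagger\Phi(i\omega)$ is $e^{-i\theta\sgn\omega}$ for some $\theta\in(0,\vartheta(\omega)]$.
\end{enumerate}
Then there is an admissible $\cS$ of dimension at most $k$ such that, for $0<|\omega|\le\Omega$, each eigenvalue of $\Phi_\cS(i\omega)^\dagger\Phi(i\omega)$ is $e^{-i\theta\sgn\omega}$ for some $\theta\in[0,\vartheta(\omega)]$.
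\end{lemma}

\noindent\emph{Proof.} For a joint state $z=(x,\xi)$, the input $u(z)=-(K-\hat K)^{-1}(Hx-\hat H\xi)$ is the unique one which makes the two outputs equal. Define
\[
\cA z=\begin{bmatrix}Fx+Gu(z)\\ \hat F\xi+\hat Gu(z)\end{bmatrix},\qquad J=\diag(I,-\Sigma),\qquad N=-iJ\cA.
\]
Subtracting (\ref{indef}) from (\ref{balance}) gives $\re z^\dagger J\cA z=0$, so $N$ is Hermitian. Schur's determinant formula gives
\[
\det(K-\hat K)\det(sI-\cA)=\det(sI-F)\det(sI-\hat F)\det\big(\Phi(s)-V(s)\big).
\]
By (\ref{indef}), $V(i\omega)$ is unitary for $|\omega|\le\Omega$. So i) and iii) show that $N-\omega J=iJ(i\omega I-\cA)$ is non-singular for $0<|\omega|\le\Omega$.

By ii), zero is an eigenvalue of $\cA$ of algebraic multiplicity $m$. For each $u\in\mathbb C^m$, the vector $z=(-F^{-1}Gu,-\hat F^{-1}\hat Gu)$ has $u(z)=u$ and $\cA z=0$. So the geometric multiplicity is also $m$. Hence $\rank\cA^2=\rank\cA$; that is, $\rank NJ^{-1}N=\rank N$. It follows that the Hermitian matrix
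\[
Q(\omega)=NJ^{-1}N-\omega N=NJ^{-1}(N-\omega J)
\]
has kernel equal to $\ker N$ for all $|\omega|\le\Omega$. Its inertia is therefore constant on this interval. Its number $\nu$ of negative eigenvalues is at most $k$, since $J$ has at most $k$ negative eigenvalues.

Apply Lemma \ref{L2} to the restrictions of $Q(\pm\Omega)$ to the range of $N$. We obtain a subspace $\mathcal N$ of dimension $\nu$ on which $Q(\omega)$ is negative definite for all $|\omega|\le\Omega$. Let $\cS$ consist of the first block components of the vectors in $N\mathcal N$. Then $\dim\cS\le k$.

Fix $\omega$ with $0<|\omega|\le\Omega$. For $\epsilon\in(0,1]$, put $E_\epsilon=P+\epsilon\Pi$, $J_\epsilon=\diag(E_\epsilon,-\Sigma)$ and
\[
Q_\epsilon=NJ_\epsilon^{-1}(N-\omega J_\epsilon)=Q(\omega)+(\epsilon^{-1}-1)N\diag(\Pi,0)N.
\]
The last term is positive semidefinite and vanishes on $\mathcal N$. Thus $Q_\epsilon$ has at least as many positive eigenvalues as $Q(\omega)$, and at least as many negative ones. Hence $\ker Q_\epsilon=\ker N$. If $(N-\omega J_\epsilon)z=0$, then $Q_\epsilon z=0$, so $Nz=0$ and then $z=0$. In other words,
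\begin{equation}\label{nores}
\cA z=i\omega\diag(E_\epsilon,I)z\quad\text{implies}\quad z=0.
\end{equation}

This has two consequences. First, $i\omega E_\epsilon-F$ is non-singular: a null vector $x$ has $Hx=0$ by (\ref{adj}), and (\ref{nores}) applies to $z=(x,0)$. Second, $\Phi_\epsilon(i\omega)-V(i\omega)$ is non-singular, with $\Phi_\epsilon$ as in (\ref{family}). Indeed, for a null vector $u$, the state $z=\big((i\omega E_\epsilon-F)^{-1}Gu,(i\omega I-\hat F)^{-1}\hat Gu\big)$ has $u(z)=u$, and (\ref{nores}) gives $z=0$ and $u=0$.

Thus $U_\epsilon=V(i\omega)^\dagger\Phi_\epsilon(i\omega)$ is a smooth path of unitary matrices without the eigenvalue $1$. With $X_\epsilon=(i\omega E_\epsilon-F)^{-1}G$, equation (\ref{adj}) gives $H(i\omega E_\epsilon-F)^{-1}=\Phi_\epsilon(i\omega)X_\epsilon^\dagger$. Therefore $dU_\epsilon/d\epsilon=-i\omega U_\epsilon X_\epsilon^\dagger\Pi X_\epsilon$.

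Let $\sigma=\sgn\omega$. For a unitary $U$ without the eigenvalue $1$, define the Hermitian matrix $Y(U)=i\sigma(I+U)(I-U)^{-1}$. This map sends an eigenvalue $e^{-i\sigma\theta}$ to $\cot(\theta/2)$, which is strictly decreasing for $\theta\in(0,2\pi)$. Differentiation gives
\[
\frac{d}{d\epsilon}Y(U_\epsilon)=-2|\omega|\,(I-U_\epsilon^\dagger)^{-1}X_\epsilon^\dagger\Pi X_\epsilon(I-U_\epsilon)^{-1}\le0.
\]
Using iii), we conclude that for $0<\delta<2\pi-\vartheta(\omega)$,
\[
Y(U_\epsilon)\ge Y(U_1)>Y(e^{-i\sigma\delta}U_1).
\]
Now $Y(U)-Y(U')=2i\sigma(I-U)^{-1}(U-U')(I-U')^{-1}$, so $U_\epsilon-e^{-i\sigma\delta}U_1$ is non-singular. Hence $e^{-i\sigma(2\pi-\delta)}$ is not an eigenvalue of $U_\epsilon^\dagger U_1=\Phi_\epsilon(i\omega)^\dagger\Phi(i\omega)$. All eigenvalues of this matrix therefore lie in the closed arc $\{e^{-i\sigma\theta}:0\le\theta\le\vartheta(\omega)\}$.

Letting $\epsilon\to0$, we obtain the same conclusion for $H(i\omega P-F)^{-1}G+K$, except at the finitely many zeros of $\det(i\omega P-F)$. Lemma \ref{L1} supplies an admissible subspace, and continuity covers the exceptional frequencies. $\Box$

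We can now prove the theorem. Choose $\mu\in(0,\mu_{k+1})$ which is not a singular value of $F$, and $\rho>1$, such that $2\rho/\mu\le c/\mu_{k+1}$. Rescale frequency so that $\mu=1$. Then $\Sigma=I-F^\dagger F$ is non-singular with at most $k$ positive eigenvalues. It suffices to obtain the error bound $2\rho|\omega|$. This is automatic for $|\omega|\ge\Omega:=1/\rho$.

\emph{An all-pass approximation.} The following construction is modelled on the all-pass dilations used in Hankel norm approximation \cite{AAK,GLO}. Put $W=\Phi(i)$ and $X=(iI-F)^{-1}G$, and consider
\begin{equation}\label{aux}
\dot\xi=F\xi+Xr,\qquad\hat u=iW^\dagger(HF\xi-Kr),\qquad\hat y=H\xi-iWr.
\end{equation}
Solving the middle equation for $r$ gives a system $(\hat F,\hat G,\hat H,\hat K)$ with input $\hat u$ and output $\hat y$. From (\ref{pr}) and (\ref{adj}),
\[
\Sigma F+F^\dagger\Sigma=F^\dagger H^\dagger HF-H^\dagger H,\qquad
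\Sigma X=-F^\dagger H^\dagger K+iH^\dagger W.
\]
These identities say that $2\re\xi^\dagger\Sigma(F\xi+Xr)=\|\hat u\|^2-\|\hat y\|^2$, which is (\ref{indef}).

To find the transfer function matrix $V$, substitute $r=(i-s)u$ and $\xi=(sI-F)^{-1}Xr$. The resolvent identity gives $H\xi=(\Phi(s)-W)u$. Also $HF\xi-Kr=sH\xi-Wr$. Therefore
\[
\hat u=\big(I+isW^\dagger\Phi(s)\big)u,\qquad\hat y=\big(\Phi(s)+isW\big)u.
\]
Let $s=i\omega$ with $|\omega|<1$, and put $T=W^\dagger\Phi(i\omega)$. Every solution of (\ref{aux}) at this frequency has the above form, and $\hat u=(I-\omega T)u$ vanishes only if $u=0$. So $i\omega$ is not an eigenvalue of $\hat F$. Furthermore $V(i\omega)=W(T-\omega I)(I-\omega T)^{-1}$, and so
\begin{equation}\label{ratio}
V(i\omega)^\dagger\Phi(i\omega)=(I-\omega T)(I-\omega T^\dagger)^{-1}.
\end{equation}
The eigenvalues of this matrix are $\exp(2i\arg(1-\omega\lambda))$ with $|\lambda|=1$. Their arguments are at most $2\arcsin|\omega|$ in absolute value.

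\emph{The filter.} For $|\omega|<1$,
\[
\frac1{\sqrt{1-\omega^2}}=\frac1\pi\int_0^\pi\frac{d\tau}{1-\omega\cos\tau}.
\]
Multiply by $(1+\rho)/2$ and take a sufficiently fine Riemann sum. This gives a function $\chi(\omega)=\sum_jp_j\omega/(1-q_j\omega)$, with $p_j>0$ and real $q_j$ satisfying $0<|q_j|<1$, such that
\begin{equation}\label{chi}
\frac1{\sqrt{1-\omega^2}}<\frac{\chi(\omega)}{\omega}<\frac\rho{\sqrt{1-\omega^2}}\quad\text{for }|\omega|\le\Omega.
\end{equation}
At $\omega=0$, the middle term means $\chi'(0)$. Define the rational function $b$ by
\[
b(i\omega)=\frac{1-i\chi(\omega)}{1+i\chi(\omega)}.
\]
Since $\chi$ is real on the real axis and maps the lower half plane into itself, $b$ is stable and all-pass. A small change in $p_1$ preserves (\ref{chi}) and changes $b(\infty)$, so we may assume that $b(\infty)K-\hat K$ is non-singular.

Connect a minimal realization of $b$, in canonical coordinates, to each output of (\ref{sys}). The balance equations (\ref{balance}) of the components add. So the cascade satisfies (\ref{pr}), has a Hurwitz system matrix, and has transfer function matrix $b\Phi$.

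\emph{Application of Lemma \ref{L3}.} We apply the lemma to this cascade and $V$. Condition i) has been verified. By (\ref{ratio}), with $T_0=W^\dagger\Phi(0)$,
\[
V(i\omega)^\dagger b(i\omega)\Phi(i\omega)=I-\omega\big(2i\chi'(0)I+T_0-T_0^\dagger\big)+O(\omega^2).
\]
The coefficient of $\omega$ is non-singular because $\chi'(0)>1$. This gives ii).

Write $b(i\omega)=e^{-i\psi(\omega)}$ with $\psi=2\arctan\chi$. For $0<|\omega|\le\Omega$, (\ref{chi}) shows that $\psi(\omega)$ has the sign of $\omega$ and that $2\arcsin|\omega|<|\psi(\omega)|<\pi$. Hence iii) holds with $\vartheta=2|\psi|$.

We obtain a singular perturbation approximation $\Psi$ of the cascade, with at most $k$ modes, for which the eigenvalues of $\Psi^\dagger b\Phi$ are $e^{-i\theta\sgn\omega}$ with $0\le\theta\le2|\psi|$. The eigenvalues of the unitary matrix $\Psi^\dagger\Phi$ then have arguments in $[-|\psi|,|\psi|]$. Using (\ref{chi}) again, for $|\omega|\le\Omega$,
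\[
\|\Phi(i\omega)-\Psi(i\omega)\|\le2\sin\frac{|\psi|}{2}=\frac{2|\chi|}{\sqrt{1+\chi^2}}
\le\frac{2\rho|\omega|}{\sqrt{1+(\rho^2-1)\omega^2}}\le2\rho|\omega|.
\]
This is the required bound. $\Box$

\subsection*{Proof of Theorem \ref{T4}.}

The last inequality in (\ref{chain}) follows from Theorems \ref{T1} and \ref{T3}, and the middle one is immediate.

For the first, we use the following classical result \cite{AAK,GLO}. If a stable system has Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$, then its $L^\infty$ distance on the imaginary axis from any rational matrix of McMillan degree at most $k$ is at least $\sigma_{k+1}$. Now
\[
\frac{\Phi(s)-\Phi(0)}{s}=H(sI-F)^{-1}F^{-1}G.
\]
By (\ref{pr}), this system has observability Gramian $I$ and controllability Gramian $(F^\dagger F)^{-1}$. So its Hankel singular values are $1/\mu_j$. If $Z$ has degree at most $k$ and $\cE(Z)<\infty$, then $Z(0)=\Phi(0)$, and $(Z(s)-Z(0))/s$ has degree at most $k$. Hence $\cE(Z)\ge1/\mu_{k+1}$. The two comparisons with $\cE_k^{\rm lin}$ follow from (\ref{chain}) and Theorem \ref{T2}.

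It remains to prove sharpness. Fix $k\ge1$, and for small $\eta>0$ take a cascade of $k+2$ identical detuned cavities:
\[
\Phi=\phi^{k+2},\qquad\phi(s)=\frac{s-i-\eta}{s-i+\eta}.
\]
In canonical coordinates $F=iI+O(\eta)$, so $\mu_{k+1}\to1$ as $\eta\to0$. Let $\mathcal I$ be the interval $|\omega-1|\le\sqrt\eta$.

Across $\mathcal I$, the phase of $\Phi(i\omega)$ changes by $2\pi(k+2)-o(1)$. The phase of a physically realizable $\Psi$ with at most $k$ modes changes by at most $2\pi k$. So for small $\eta$, we have $\Psi(i\omega)=-\Phi(i\omega)$ at some $\omega\in\mathcal I$. Therefore $\cE_k^{\rm pr}\ge2/(1+\sqrt\eta)$.

Now consider the stable first order model
\[
Z(s)=\Phi(0)\Big(1+\frac{is}{1+\eta s}\Big).
\]
On $\mathcal I$, we have $Z(i\omega)=O(\sqrt\eta)$, so its error is $(1+O(\sqrt\eta))|\omega|$. Outside $\mathcal I$, we have $|Z(i\omega)-\Phi(0)|\le|\omega|$ and
\[
|\Phi(i\omega)-\Phi(0)|\le\frac{2(k+2)\eta|\omega|}{|i(\omega-1)+\eta|\,|\eta-i|}\le2(k+2)\sqrt\eta\,|\omega|.
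\]
Hence $\cE_k^{\rm lin}\le1+O(\sqrt\eta)$. Together with (\ref{chain}), these estimates give both limits. $\Box$

\end{document}
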